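# Can Attention Replace *Nonlinear* Recurrence?

Claude

*Autonomous unpublished manuscript*

## Abstract

Many language models now combine attention with linear RNNs (LRNNs). Merrill et al. (2026a) show, under a complexity conjecture, that log-precision nonlinear RNNs solve a graph connectivity problem that multilayer LRNNs cannot. We prove a separation that needs no conjecture and survives the addition of attention. Over a vocabulary of size $\mathrm{poly}(n)$, we construct a five-dimensional log-precision ReLU RNN that no constant-depth causal hybrid can simulate. The hybrid has a constant number of heads and constant key dimension, but it may use arbitrary feedforward maps, polylogarithmic precision and state size, and hard attention or softmax at any temperature. It needs $\tilde\Omega(\log^{1/4}n)$ layers for this RNN, and $\tilde\Omega(\log^{1/2}n)$ layers for a recurrence with modular multiplication. The main tool is a communication protocol for attention in which each query reveals only a few bits about itself.

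## 1 Introduction

Attention and linear recurrence both parallelize well, and hybrids of the two are in wide use (Merrill et al., 2026b). Merrill et al. (2026a) study what is lost by giving up nonlinear recurrence. They show that a log-precision nonlinear RNN solves *sorted deterministic graph connectivity*, which is $\mathsf L$-complete, whereas LRNNs lie in $\mathsf{PNC}^1$. They conclude that nonlinear layers may lead to more expressive hybrids. Beyond a single layer, their separation assumes $\mathsf{PNC}^1\ne\mathsf L$.

Known unconditional results do not decide whether a hybrid can replace a nonlinear layer:

- Zubić et al. (2026) prove a lower bound for multilayer LRNNs on function composition, but their model has no attention.
- Bhattamishra et al. (2024) and Kozachinskiy et al. (2026) separate small RNNs from *one-layer* transformers.
- Chen et al. (2024) prove lower bounds for multilayer causal transformers, and Ye et al. (2026) extend them to hybrids. Their task puts a query after large tables, so a small RNN cannot solve it either.

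The difficulty is that a single position of the hybrid can hold more bits than the entire state of the RNN. There is no point in the sequence at which the hybrid lacks room for the information that it needs.

In this work, we prove that constant-depth hybrids nevertheless cannot simulate log-precision nonlinear RNNs (Theorem 1). The hard problem is sorted deterministic graph connectivity, with $O(\log n)$ bits of the edge list in each token. To our knowledge, such a separation was unknown even for two-layer transformers. A second recurrence gives a larger gap (Theorem 2), and it stays hard even if the hybrid may exploit its own rounding errors (Theorem 3).

| Recurrence | Hybrid's precision and state size | Softmax rounding | Layers needed |
|---|---|---|---|
| ReLU RNN | polylog | must tolerate last-place errors | $\tilde\Omega(\log^{1/4}n)$ |
| Modular Horner | polylog | must tolerate last-place errors | $\tilde\Omega(\log^{1/2}n)$ |
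| Modular Horner | $O(\log n)$ bits | chosen by the designer | $\Omega\big(\frac{\log\log n}{\log\log\log n}\big)$ |

*Table 1: Main results. Each recurrence has $O(\log n)$ bits of memory. The hybrids have constant key dimension and $O(1)$ heads per layer. The notation $\tilde\Omega$ hides powers of $\log\log n$.*

All three bounds come from one fact about attention (Theorem 4). A $p$-bit query against $M$ keys can be answered after revealing only $O(\log(Mp))$ bits about the query. When keys greatly outnumber queries, little is revealed about the keys as well. A token with much more than $\log(Mp)$ bits therefore keeps most of its information hidden for many layers.

## 2 Preliminaries

### 2.1 Datatypes

Logarithms are base 2, and $n$ is the input length. A *$p$-bit number* is a fraction whose numerator and denominator have absolute value at most $2^p$. Tokens have $O(w)$ bits. The main case is $w=\Theta(\log n)$, the polynomial vocabulary that is usual in lower bounds for transformers (Sanford et al., 2023; Chen et al., 2024).

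### 2.2 Nonlinear RNNs

Following Merrill et al. (2026a), an *MLP RNN* reads rational vectors $x_t$ and computes $h_t=f(h_{t-1},x_t)$, where $f$ is a fixed ReLU network and $h_0=0$. It accepts if a fixed linear function of $h_n$ is positive.

### 2.3 Hybrids

**Definition 1 (Hybrid).** A hybrid has $L\ge1$ layers of at most $H$ heads each. Position $t$ keeps a *record* containing $t$, its token, and the outputs at $t$ of all heads in earlier layers. The inputs of a head at $t$ are arbitrary functions of this record. There are three kinds of head.

- An **LRNN head** takes $A_t\in\mathbb Q^{W\times W}$ and $b_t\in\mathbb Q^W$. It outputs $h_t=A_th_{t-1}+b_t$, where $h_0=0$.
- A **hard-attention head** takes a query $q_t\in\mathbb Q^d$, a key $\kappa_t\in\mathbb Q^d$ and a value $v_t\in\mathbb Q^W$. It outputs the mean of $v_j$ over the $j\le t$ that maximize $\langle\kappa_j,q_t\rangle$.
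- A **softmax head** takes the same inputs and has fixed parameters $\beta>0$ and $\delta\ge2^{-p}$. In each coordinate, it outputs a multiple of $\delta$ within distance $\delta$ of
$$\frac{\sum_{j\le t}e^{\beta\langle\kappa_j,q_t\rangle}v_j}{\sum_{j\le t}e^{\beta\langle\kappa_j,q_t\rangle}}.$$

All head inputs, and the outputs of LRNN and hard-attention heads, must be $p$-bit numbers. The answer is an arbitrary function of the final record at position $n$.

A *run* is any choice of permitted softmax outputs. The hybrid *solves* a problem if, on every valid input, every run respects the precision bound and gives the correct answer. Without softmax heads there is only one run.

The definition allows any positional encoding, normalization, feedforward network and residual width, all depending on $n$. Matrix-valued LRNN states can be flattened, so it covers every LRNN parameterization in Merrill et al. (2026a) at precision $p$. Several LRNN heads can be merged into one by increasing $W$.

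Throughout, **the key dimension $d$ is a constant**, and other constants may depend on it. Raising $p$ only enlarges the class, so we assume $p\ge\max\{w,\log n\}$. We write
$$\Lambda=\log(2Wp).$$

### 2.4 Broadcast Protocols

In a *broadcast protocol*, each player holds a private input. In each round, all players simultaneously announce messages of prescribed lengths. A message is a deterministic function of the sender's input and the messages of earlier rounds. Local computation is free.

## 3 Limits of Hybrids for Simulating Nonlinear RNNs

### 3.1 Hybrids Cannot Simulate a Log-Precision ReLU RNN

We use sorted deterministic graphs that are divided into levels. Each token lists the edges leaving a *page* of $K$ vertices.

**Definition 2 (Paged Connectivity).** An instance has integers $K,\lambda$ with $K\lambda\le w$, and a graph with levels $V_0,\dots,V_k$. Each vertex outside $V_k$ has one outgoing edge, which goes to the next level. Each level before the last has the form $\{0,\dots,J-1\}\times\{0,\dots,K-1\}$, where $J$ depends on the level and $J,K\le2^\lambda$. The two coordinates are the *page* and the *slot*. The last level is $\{(0,0),(0,1)\}$. The question is whether $(0,1)\in V_k$ is reachable from $(0,0)\in V_0$.

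The levels before the last are written in order, each as
$$\mathsf{next},\ \mathsf{page}(0,z_0),\dots,\mathsf{page}(J-1,z_{J-1}),\ \big(\mathsf{double},\mathsf{read}(0),\dots,\mathsf{read}(K-1)\big)^\lambda .$$
The number $z_i$ encodes the successors of the $K$ vertices on page $i$, as specified in Appendix A. The input ends with one $\mathsf{next}$ and may begin with extra copies of $\mathsf{next}$.

The tokens $\mathsf{double}$ and $\mathsf{read}$ carry no information about the edges. They give an RNN time to unpack the one page that it needs.

**Proposition 1 (RNN Construction).** A single MLP RNN with five state coordinates solves paged connectivity for all $n$ and $w$, using $O(w)$-bit numbers.

The proof is in Appendix A.

**Theorem 1 (Hybrid Depth Lower Bound).** There is a constant $c>0$ such that every hybrid that solves paged connectivity on inputs of length $n$ satisfies
$$L\ \ge\ c\cdot\min\left\{\Big(\frac{w}{H\Lambda^2}\Big)^{1/4},\ \frac{\log n}{\Lambda}\right\}.$$

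*Proof sketch.* We take a random graph with $3L+1$ steps and geometrically shrinking levels, and give each level to a different player. By Section 4, the players can simulate the hybrid in $3L$ rounds while sending much less than one bit per edge. By Section 5, they can then follow only one edge per round. The full proof is in Appendix C. ∎

Taking $w=\lceil\log n\rceil$ gives the separation.

**Corollary 1 (Unconditional Separation).** There is a one-layer log-precision MLP RNN, over a vocabulary of size $\mathrm{poly}(n)$, with the following property. Any hybrid with $H=O(1)$ and $W,p\le\mathrm{polylog}(n)$ that recognizes its language has $\Omega\big((\log n)^{1/4}/\sqrt{\log\log n}\big)$ layers.

On the graphs used in the proof, the layer count is tight up to a factor of three. The positions of their pages are fixed, and the last position can fetch the page at position $t^*$ with query $(t^*,1)$ and keys $(2t,-t^2)$. So $k$ hard-attention layers suffice for $k$ steps.

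### 3.2 Modular Multiplication Gives a Larger Gap

**Definition 3 (Modular Horner Recurrence).** Let $N$ be prime and $w=\log N$. The vocabulary is $\mathbb F_N\cup\{\#\}$, and the state $(y,s)\in\mathbb F_N^2$ starts at $(0,0)$. A token $x\in\mathbb F_N$ sets $s\leftarrow sy+x$. The token $\#$ sets $(y,s)\leftarrow(s,0)$. The task is to output the final $y$.

This recurrence evaluates each polynomial in a list at the value of the previous one. It uses modular multiplication as a primitive, so it lies outside the class of MLP RNNs.

**Theorem 2 (Horner Depth Lower Bound).** There is a constant $c>0$ such that every hybrid that solves this task on inputs of length $n$ satisfies
$$L\ \ge\ c\cdot\min\left\{\Big(\frac{w}{H\Lambda}\Big)^{1/2},\ \frac{\log n}{\Lambda}\right\}.$$

For constant $L$ and $H$ and $N=\Theta(n)$, this forces $Wp\ge n^{\Omega(1)}$, which is exponential in the memory of the recurrence. If instead $W$ and $p$ are polylogarithmic, a vocabulary of size $\mathrm{polylog}(n)$ suffices to defeat each fixed $L$ and $H$.

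So far, the hybrid had to be correct on every run. We can also let it depend on particular rounding errors. A *rounding rule* selects one permitted softmax output at each head and position, as an arbitrary function of the tokens up to that position.

**Theorem 3 (Arbitrary Rounding).** Let $n\le N\le2n$, $H,W=O(1)$ and $p=O(\log n)$. A hybrid that computes the modular Horner recurrence under some rounding rule has $\Omega(\log\log n/\log\log\log n)$ layers.

Both theorems are proved in Appendix C.

## 4 Simulating Hybrids with Broadcast Protocols

Fix integers $k\ge1$ and $\rho\ge2$. Put $m_i=\rho^{k+1-i}$ for $1\le i\le k+1$, and suppose that $M=\sum_i m_i\le n$. We consider inputs made of a fixed prefix of $n-M$ tokens followed by blocks of lengths $m_1,\dots,m_{k+1}$. Player $i$ holds block $i$. The last block is a single fixed token.

Shrinking blocks are due to Chen et al. (2024). Their players send whole queries and then forget the queries that they receive. Our messages are public, so we must avoid sending whole queries.

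We locate each query with $\varepsilon$-nets (Haussler and Welzl, 1987), in the manner of Clarkson's (1988) nearest-neighbor search. We then expand the softmax weights on ranges of bounded ratio, as in fast Laplace transforms (Rokhlin, 1988). Alman and Song (2023) approximate attention by polynomials when the scores are bounded. Our construction works at every temperature.

**Theorem 4 (Protocol Simulation).** There is a constant $C$ such that, for every hybrid and every integer $1\le a\le p$, some $3L$-round broadcast protocol has a transcript that determines the answer of a run. Player $i$ sends at most $\ell m_i$ bits, where
$$\ell=\left\lceil CLH\left(a+\log(Mp)+\frac{W^2p\,(p/a)^{d+1}\log M}{\sqrt\rho}\right)\right\rceil. \tag{1}$$

*Proof.* By causality, we can fix a run on the prefix, known to everyone. We maintain the invariant that each player knows the records of its own block. The heads of a layer are simulated in parallel, so it suffices to simulate one head in three rounds. Messages are padded to their maximum lengths.

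Fix a prime $P$ with $2^{2p+1}<P<2^{2p+2}$. Every $p$-bit number has a residue modulo $P$. Distinct $p$-bit numbers $x/y$ and $x'/y'$ have distinct residues, because $0<|xy'-x'y|<P$.

**LRNN heads.** Each player $i\le k$ announces the composition of its affine updates, as in Zubić et al. (2026), but reduced modulo $P$. Every player can then compute the residues of its own states, and hence the states themselves. This costs $O(W^2p)=O(m_iW^2p/\rho)$ bits.

**Attention, round 1: sampling keys.** For $i\le k$, let $u_i=\sum_{j>i}m_j$ and $r_i=\lceil\sqrt{m_iu_i}\,\rceil$. Since $u_i\le2m_i/\rho$ and $m_i\ge\rho$,
$$u_i\le r_i,\qquad u_im_i/r_i\le r_i,\qquad r_i=O(m_i/\sqrt\rho). \tag{2}$$
Player $i$ announces a nonempty set $R_i$ of $O(r_i\log M)$ of its keys with the following property:

> Every open halfspace disjoint from $R_i$ contains at most $m_i/r_i$ keys of block $i$, counted with multiplicity.

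Such a set exists. Halfspaces have VC dimension $d+1$, so they cut out at most $(m_i+1)^{d+1}$ subsets of the keys. Draw $\lceil r_i(1+(d+1)\ln(m_i+1))\rceil$ keys independently. They miss a given subset of more than $m_i/r_i$ keys with probability at most $e^{-1}(m_i+1)^{-(d+1)}$, and a union bound applies.

**Attention, round 2: locating queries.** Consider a query $q$ in block $j\ge2$. Let $R=R_1\cup\dots\cup R_{j-1}$, and let $\kappa^*$ maximize $\langle\kappa,q\rangle$ over $R$. Then $q$ lies in the polytope
$$\{z\in[-2^p,2^p]^d:\ \langle\kappa-\kappa^*,z\rangle\le0\text{ for all }\kappa\in R\}.$$
By Carathéodory's theorem, $q$ is a convex combination $\sum_s\lambda_sz_s$ of at most $d+1$ affinely independent vertices, with every $\lambda_s>0$.

Each vertex is determined by $d$ of the at most $M+2d$ constraints. It can therefore be named with $O(\log M)$ bits. By Cramer's rule, its coordinates are $O(p)$-bit numbers, and so are the $\lambda_s$. In particular, $\lambda_s\ge2^{-O(p)}$.

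Round $\lambda_s$ up to a floating-point number $\mu_s$ with $a+1$ significant bits. Then
$$\lambda_s=\mu_s(1-\theta_s),\qquad0\le\theta_s\le2^{-a}.$$
Player $j$ announces the names of $\kappa^*$ and the $z_s$, together with the $\mu_s$. This costs $O(a+\log(Mp))$ bits per query. The $\theta_s$ stay private.

**Attention, round 3: answering queries.** Each player $i<j$ responds to this announcement. Call a key $\kappa$ of block $i$ *exceptional* if $\langle\kappa-\kappa^*,z_s\rangle>0$ for some $s$, and *ordinary* otherwise. For each $s$, this inequality defines a halfspace (possibly empty) that is disjoint from $R_i$. So there are at most $(d+1)m_i/r_i$ exceptional keys. Player $i$ announces them and their values.

Player $j$ now knows every key and value visible to $q$, apart from the ordinary ones. These are handled according to the kind of head.

*Hard attention.* An ordinary key scores at most as much as $\kappa^*$. It ties exactly when $\langle\kappa-\kappa^*,z_s\rangle=0$ for all $s$, which player $i$ can test. Player $i$ announces the number of ordinary keys that tie, and the sum of their values modulo $P$.

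The maximum score is at least that of $\kappa^*$. So player $j$ obtains the number of all maximizers, which is at most $n<P$, and the residue of the sum of their values. This gives the residue of the output, and hence the output.

*Softmax.* Normalize the weights so that $\kappa^*$ has weight 1. For an ordinary key $\kappa$, player $i$ knows the numbers $G_s=\beta\mu_s\langle\kappa^*-\kappa,z_s\rangle\ge0$. The weight of $\kappa$ is
$$\prod_se^{-G_s}e^{\theta_sG_s}=\sum_\alpha c_{\kappa,\alpha}\,\theta^\alpha,\qquad c_{\kappa,\alpha}=\prod_se^{-G_s}\frac{G_s^{\alpha_s}}{\alpha_s!},$$
where $\alpha$ ranges over tuples of nonnegative integers. The coefficients are products of Poisson probabilities, so they are nonnegative and sum to 1. Hence the terms of total degree at least $D$ contribute at most $2^{-aD}$, *whatever the values of the $G_s$*.

Take $D=\lceil(4p+4)/a\rceil$. There are at most $D^{d+1}$ tuples of total degree less than $D$. For each one, player $i$ announces
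$$\sum_{\kappa\text{ ordinary}}c_{\kappa,\alpha}\cdot(1,v_\kappa)\ \in\mathbb R^{1+W}$$
to within $2^{-aD}/D^{d+1}$ in each coordinate. This takes $O(Wp)$ bits per tuple.

Player $j$ substitutes its $\theta$ and adds the exact contributions of the remaining keys. It obtains the softmax denominator $Z$, and each coordinate $U$ of the numerator, with error at most
$$(M2^p+k)\,2^{-aD}\le2^{2p+1-aD}\le2^{-2p-3}=:\varepsilon .$$
Here we used $k\le M\le2^p$. Since $Z\ge1$ and $|U/Z|\le2^p$, the quotient has error at most
$$\frac{\varepsilon(1+2^p)}{1-\varepsilon}\le2^{-p-1}\le\frac\delta2. \tag{3}$$
The multiple of $\delta$ nearest to this estimate is therefore a permitted output.

**Total cost.** In rounds 1 and 3, player $i\le k$ sends
$$O\big(r_ip\log M+u_i(m_i/r_i)Wp+u_iD^{d+1}Wp\big)$$
bits. By (2), this is $O\big(m_iWp(p/a)^{d+1}\log M/\sqrt\rho\big)$. Adding round 2 and summing over heads gives (1). The last player has no private input, so its final record is a function of the transcript. ∎

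## 5 Short Broadcasts Cannot Skip Steps

We next need a lower bound for composing functions by broadcasts. The argument follows the pointer-chasing method of Nisan and Wigderson (1993), in a form that covers both of our problems.

Player $i\le k$ holds $X_i$, drawn independently and uniformly from a finite set $\mathcal X_i$. Each element of $\mathcal X_i$ describes a function $Y_{i-1}\to Y_i$. Fix $y_0$ and let $y_i=X_i(y_{i-1})$.

Fix thresholds $\tau_1,\dots,\tau_k$. For nonempty $S\subseteq\mathcal X_i$, call a pair $(y,z)$ *$S$-heavy* if more than a $\tau_i$ fraction of the $X\in S$ satisfy $X(y)=z$. Let $h_S(y)$ be the fraction of $X\in S$ for which $(y,X(y))$ is $S$-heavy.

For $i\ge2$, a concave nondecreasing function $\varphi_i$ is a *bias bound* for step $i$ if
$$\sum_y\nu(y)\,h_S(y)\le\varphi_i\big(|\mathcal X_i|/|S|\big)$$
for every nonempty $S$ and every $\nu:Y_{i-1}\to[0,\tau_{i-1}]$ of total mass at most 1.

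**Lemma 1 (One Step per Round).** Suppose that $y_1$ takes no value with probability above $\tau_1$, and that each step $i\ge2$ has a bias bound $\varphi_i$. Consider a $(k-1)$-round protocol in which player $i$ sends at most $b_i$ bits. Any function of its transcript equals $y_k$ with probability at most
$$\tau_k+\sum_{i=2}^k\varphi_i(2^{b_i}).$$

**Lemma 2 (Bias Bounds).**

1. If $\mathcal X_i$ consists of all functions $Y_{i-1}\to Y_i$, and $\tau_j=3/(2|Y_j|)$ for all $j$, then $\varphi_i(x)=21\ln x/|Y_{i-1}|$ is a bias bound.
2. If $\mathcal X_i$ consists of the polynomials of degree less than $m$ over $\mathbb F_N$, and $\tau_j=N^{-1/2}$ for all $j$, then $\varphi_i(x)=m\,x^{1/m}N^{-1/2}$ is a bias bound.

Both lemmas are proved in Appendix B.

## 6 Conclusion

One log-precision nonlinear layer can solve a problem that no constant number of attention and LRNN layers of the sizes considered here can solve. For these hybrids, the gain in expressivity suggested by Merrill et al. (2026a) holds whether or not $\mathsf{PNC}^1=\mathsf L$.

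The proof uses causal masking and allows no trailing padding or chain of thought, so it does not separate circuit classes. It also needs a growing vocabulary and a constant key dimension. Removing either requirement remains open. In particular, we do not settle the unary encoding used by Merrill et al. (2026a). We also do not know whether the exponents $1/4$ and $1/2$ are optimal.

## Appendix A: The Nonlinear RNN

**Encoding.** The successors on a page are written as a string of $2K\lambda$ bits. Go through the $\lambda$ bit positions, most significant first. For each position, go through the slots $0,\dots,K-1$. For each slot, write that bit of the successor's page, followed by that bit of the successor's slot.

A string $b_1b_2\cdots$ is stored as $z=\sum_t2b_t3^{-t}\in[0,1)$, a Cantor-set stack in the style of Siegelmann and Sontag (1995).

A token is a vector in $\mathbb Q^6$. Two coordinates hold its integer argument and its $z$, and are zero if unused. The other four are *gates*, one for each token type. The gate of the token's own type is $2^\lambda$, and the rest are 0. There are $2^{O(w)}$ possible tokens.

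*Proof of Proposition 1.* Define
$$\mathrm{eq}(i,j)=\mathrm{ReLU}(1-|i-j|),\qquad\mathrm{top}(x)=\min\{1,\mathrm{ReLU}(3x-1)\},\qquad\mathrm{pop}(x)=3x-2\,\mathrm{top}(x).$$
These are ReLU networks. The first tests equality of integers. The other two read and remove the first bit of a stack.

The state is $(g,s,g',s',x)$. The pair $(g,s)$ is the current vertex, $(g',s')$ accumulates its successor, and $x$ is a stack. Coordinates not mentioned below are unchanged.

| Token | Update |
|---|---|
| $\mathsf{next}$ | $(g,s,g',s',x)\leftarrow(g',s',0,0,0)$ |
| $\mathsf{page}(i,z)$ | $x\leftarrow x+\min\{z,\mathrm{eq}(g,i)\}$ |
| $\mathsf{double}$ | $(g',s')\leftarrow(2g',2s')$ |
| $\mathsf{read}(j)$ | $g'\leftarrow g'+\min\{\mathrm{top}(x),\mathrm{eq}(s,j)\}$, $\ s'\leftarrow s'+\min\{\mathrm{top}(\mathrm{pop}(x)),\mathrm{eq}(s,j)\}$, $\ x\leftarrow\mathrm{pop}(\mathrm{pop}(x))$ |

Leading $\mathsf{next}$ tokens leave the state at zero, which represents the source. After the page tokens of a level, $x=z_g$. Each repetition of $\mathsf{double},\mathsf{read}(0),\dots,\mathsf{read}(K-1)$ appends one bit of the successor of $(g,s)$ to each of $g'$ and $s'$. The following $\mathsf{next}$ moves to that successor. The RNN accepts if $s>0$ at the end.

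It remains to combine the four updates. On valid inputs, all state coordinates lie in $[0,2^\lambda]$. Let $F_T$ be the update for type $T$, and let $\gamma_T$ be its gate. Then
$$\sum_T\min\{\mathrm{ReLU}(F_T),\gamma_T\},$$
taken coordinatewise, equals the update for the token's own type. This is one fixed ReLU network, and every number that it computes has $O(w)$ bits. ∎

## Appendix B: Lower Bounds for Broadcast Protocols

*Proof of Lemma 1.* Extend the protocol so that player $r$ also announces $y_r$ in round $r$. This is possible because $y_{r-1}$ is already public. Let $\Pi_r$ be the transcript after $r$ rounds. Given $\Pi_r$, the inputs are independent, and $X_i$ is uniform on the set $S_i(\Pi_r)$ of inputs consistent with player $i$'s messages.

Let $E_i$ be the event that the actual value of $y_i$ has conditional probability above $\tau_i$ given $\Pi_{i-1}$. Equivalently, $(y_{i-1},y_i)$ is $S_i(\Pi_{i-1})$-heavy. By assumption, $\Pr[E_1]=0$.

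Fix $i\ge2$. Condition on $\Pi_{i-2}$ and on player $i$'s message in round $i-1$. This determines $S=S_i(\Pi_{i-1})$, and $X_i$ is uniform on $S$. The value $y_{i-1}=X_{i-1}(y_{i-2})$ is independent of $X_i$, and its distribution is the same as given $\Pi_{i-2}$ alone. Let $\nu$ be that distribution with all entries above $\tau_{i-1}$ replaced by zero. The conditional probability of $E_i\setminus E_{i-1}$ is then
$$\sum_y\nu(y)h_S(y)\le\varphi_i\big(|\mathcal X_i|/|S|\big).$$

To average this bound, fix all inputs except $X_i$. Player $i$ sends at most $b_i$ bits in the first $i-1$ rounds, since its extra announcement comes later. So the possible transcripts $\Pi_{i-1}$ partition $\mathcal X_i$ into at most $2^{b_i}$ parts, and $S$ is the part containing $X_i$. It follows that $\mathbb E[|\mathcal X_i|/|S|]\le2^{b_i}$. Jensen's inequality gives $\Pr[E_i\setminus E_{i-1}]\le\varphi_i(2^{b_i})$.

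Thus $\Pr[E_k]\le\sum_{i\ge2}\varphi_i(2^{b_i})$. Finally, for any function of $\Pi_{k-1}$, the probability that it equals $y_k$ while $E_k$ fails is at most $\tau_k$. ∎

*Proof of Lemma 2.* **Part 1.** Let $X$ be uniform on $S$, and let $\Delta_y$ be $\ln|Y_i|$ minus the entropy of $X(y)$ in nats. By subadditivity of entropy,
$$\sum_y\Delta_y\le\ln\big(|\mathcal X_i|/|S|\big).$$
Put $f(z)=|Y_i|\Pr[X(y)=z]$. Then $\Delta_y$ is the mean over uniform $z$ of the nonnegative quantity $f\ln f-f+1$. The function $\ln f-1+1/f$ increases for $f\ge1$, so for $f>3/2$ this quantity is at least $f(\ln\frac32-\frac13)\ge f/14$. Hence $h_S(y)\le14\Delta_y$. Multiply by $\nu(y)\le3/(2|Y_{i-1}|)$ and sum over $y$.

**Part 2.** We use the standard moment method for limited independence. Let $B_y$ be the set of $z$ such that $(y,z)$ is $S$-heavy, so that $|B_y|\le\sqrt N$. Put
$$\psi(X)=\sum_y\nu(y)\,\mathbf 1[X(y)\in B_y].$$
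We must bound the mean of $\psi$ over $S$.

For $X$ uniform on all of $\mathcal X_i$, the values at up to $m$ distinct points are independent and uniform. Therefore
$$\mathbb E[\psi^m]\le\sum_{t_1,\dots,t_m}\nu(t_1)\cdots\nu(t_m)\,N^{-|\{t_1,\dots,t_m\}|/2}.$$
Sum over $t_m$, then over $t_{m-1}$, and so on. At each stage, new points contribute a factor of at most $N^{-1/2}$. Repeated points contribute at most $(m-1)N^{-1/2}$, because $\nu\le N^{-1/2}$. So $\mathbb E[\psi^m]\le(mN^{-1/2})^m$, and
$$\mathbb E_S[\psi]\le\mathbb E_S[\psi^m]^{1/m}\le\big(|\mathcal X_i|/|S|\big)^{1/m}\,mN^{-1/2}.\qquad∎$$

## Appendix C: Lower Bounds for Hybrids

Throughout, $k=3L+1$, so the protocol of Theorem 4 has $k-1$ rounds. Player $k+1$ has no private input and can be simulated by the others.

For Theorems 1 and 2, take $a=1$ and $\rho=(2Wp)^{2d+6}$. Then $M\le2\rho^k$, so $\log M=O(L\Lambda)$. If $L<c\log n/\Lambda$ for a small enough $c$, then $M\le n$. In that case $\log M\le p$, the fraction in (1) is at most 1, and
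$$\ell=O(HL^2\Lambda). \tag{4}$$

*Proof of Theorem 1.* Suppose that the bound fails. Then (4) holds and $HL^4\Lambda^2<c^4w$. Choose
$$K=240k\ell,\qquad\lambda=\lceil\log M\rceil.$$
We have $K\lambda=O(HL^4\Lambda^2)$, so $K\lambda\le w$ when $c$ is small enough. In particular, $K\le p\le M\le2^\lambda$.

For $1\le i\le k$, give level $V_{i-1}$ exactly $m_i-\lambda(K+1)-1$ pages, so that its encoding fills block $i$. Since
$$\lambda(K+1)+1\le3w\le\rho/2\le m_i/2,$$
we have $|V_{i-1}|\ge Km_i/2$. The prefix and the last block consist of $\mathsf{next}$ tokens. Choose the edge maps $X_i:V_{i-1}\to V_i$ independently and uniformly. Every choice gives a valid instance.

By Theorem 4, the transcript determines $y_k\in V_k$ on every input. But $y_1$ is uniform and $|V_k|=2$, so Lemmas 1 and 2 bound the success probability by
$$\frac34+\sum_{i=2}^k\frac{21\,\ell m_i\ln2}{Km_i/2}\le\frac34+\frac{30k\ell}{K}=\frac78.$$
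This is a contradiction. ∎

*Proof of Theorem 2.* Let the prefix and the last block consist of $\#$ tokens. Let block $i\le k$ be $\#$ followed by $m_i-1$ uniform field elements. These are the coefficients of a polynomial $X_i$, and the recurrence outputs $y_k$, starting from $y_0=0$.

The value $y_1$ is uniform, and $m_i/(m_i-1)\le2$. By Lemmas 1 and 2, any $(k-1)$-round protocol in which player $i$ sends at most $\ell m_i$ bits succeeds with probability at most
$$N^{-1/2}+\sum_{i=2}^k(m_i-1)\,4^\ell N^{-1/2}\le M\,4^\ell\,2^{-w/2}. \tag{5}$$

If $L\ge c\log n/\Lambda$, we are done. Otherwise (4) holds, and Theorem 4 gives a protocol that always succeeds. Then (5) implies $w/2\le2\ell+\log M=O(HL^2\Lambda)$. ∎

*Proof of Theorem 3.* Here $w=\Theta(\log n)$ and $p=\Theta(w)$. Suppose that $L\le c\log w/\log\log w$ for a small constant $c$ and large $n$. We use the inputs from the previous proof, with different parameters.

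Take $a=\lfloor w/(16CLH)\rfloor$, so that $p/a=O(L)$. Take $\rho=(2L)^{C'}$ for a large integer constant $C'$, so that $\log M=O(C'L\log(2L))$. The first term of (1) contributes at most $w/16$ to $\ell$. For $C'$ large enough, so does the third. Having fixed $C'$, choose $c$ so small that $M\le\sqrt w$. The second term contributes $o(w)$, so
$$\ell\le w/8+o(w).$$

We modify the protocol to follow the given rounding rule. On the prefix, the rule's choices are fixed. In the blocks, (3) shows that each output coordinate chosen by the rule is a multiple of $\delta$ within $3\delta/2$ of the player's estimate. There are at most four such multiples. So an advice string of $2MLHW=o(w)$ bits lets the players reproduce the rule's run exactly.

Fix the advice string that is correct for the most inputs. On other inputs, a player who meets an undefined or oversized message sends zeros instead. The result is a deterministic protocol with the same message lengths, and it succeeds with probability at least $2^{-o(w)}$. By (5), its success probability is at most $2^{-w/4+o(w)}$. This is a contradiction. ∎
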